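# Minimax rates for time-dependent quantiles of elliptic Itô processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile curve is to be estimated in supremum norm on $[0,1]$ from one independent observation of a process at each of $n$ equidistant times. The process is an Itô process, started from a bounded value before time $0$, with bounded drift and volatility in $[\underline\sigma,\bar\sigma]$, where $0<\underline\sigma<\bar\sigma$. The minimax rate is shown to be $(\log\log n/n)^{1/\min\{3\kappa,\,2\kappa+2\}}$, where $\kappa>1$ is an anomalous exponent of Barenblatt's equation. The local average estimate of Heimrich, Kohler and Kristl attains this rate if $\bar\sigma/\underline\sigma$ is at least a threshold close to $2.06$. Below the threshold, with deterministic bandwidths, it misses the rate by a power of $n$. If the marginal densities are also bounded above, and bounded below near the quantile, the minimax rate is $n^{-1/3}\log n$, while local averaging is limited to $n^{-1/4}$. For the first class, the minimax rate is also found in a simulation model with a given uniformly accurate surrogate and one evaluation per time point.

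*AMS classification:* Primary 62G05; secondary 62C20, 60H10.

*Key words and phrases:* Anomalous exponent, conditional quantile, importance sampling, minimax lower bound.

## 1 Introduction

Fix $\alpha\in(0,1)$. For a real process $(Y_t)$, let $G_t$ be the cdf of $Y_t$ and $q_t=\inf\{y:G_t(y)\ge\alpha\}$. We observe independent variables $Y^{(1)},\dots,Y^{(n)}$, where $Y^{(i)}$ has the law of $Y_{t_i}$ and $t_i=i/n$. The loss is $\|\hat q-q\|=\sup_{t\in[0,1]}|\hat q_t-q_t|$.

Heimrich, Kohler and Kristl (2017), cited below as HKK, use the $\alpha$-quantile of

$$\hat G^{\rm LA}_t(y)=\frac{\sum_i 1\{Y^{(i)}\le y\}\,\mathcal K((t-t_i)/h)}{\sum_i\mathcal K((t-t_i)/h)}.\tag{1}$$

The kernel $\mathcal K\ge0$ is even, bounded, compactly supported, nonincreasing on $\mathbb R_+$ and positive near $0$. They assume that $t\mapsto G_t(y)$ is $p$-Hölder and that the density is bounded below near $q_t$. They obtain the rate $(\log n/n)^{p/(2p+1)}$, and improve it by importance sampling when a surrogate model is available.

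We ask how far these estimates can be improved under a standard assumption on the dynamics. Fix $0<\underline\sigma<\bar\sigma$ and $B\ge0$. Let $\mathcal P$ be the class of processes

$$Y_t=Y_{-1}+\int_{-1}^t b_s\,ds+\int_{-1}^t\sigma_s\,dW_s\qquad(-1\le t\le1)$$

with progressively measurable coefficients, $|Y_{-1}|\le B$, $|b_s|\le B$ and $\underline\sigma\le\sigma_s\le\bar\sigma$. No regularity of the coefficients is required. The hypotheses of HKK do not hold uniformly on $\mathcal P$, since the density at $q_t$ can be arbitrarily small.

Let $\mathcal P_0\subset\mathcal P$ consist of the processes for which each $Y_t$, $t\in[0,1]$, has a density that is at most $\bar g$ everywhere and at least $\underline g>0$ on $[q_t-1,q_t+1]$. On $\mathcal P_0$ the hypotheses of Theorem 1 of HKK hold with $p=1/2$, by (5) below.

Put $\underline a=\underline\sigma^2$, $\bar a=\bar\sigma^2$ and $a_1=(\underline a+\bar a)/2$. The *reference process* is Brownian motion with variance parameter $a_1$, started from $0$ at time $-1$. We assume that it satisfies the density bounds with $\bar g/2$ and $2\underline g$.

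We call $\psi_n$ the *minimax rate* on a class if there are $c,C>0$ such that some estimate satisfies $\sup\mathbf P(\|\hat q-q\|>C\psi_n)\to0$, while $\inf_{\hat q}\sup\mathbf P(\|\hat q-q\|>c\psi_n)\to1$.

### 1.1 Main results

On $\mathcal P$ the minimax rate is $(\log\log n/n)^{1/\nu}$ with $\nu=\min\{3\kappa,2\kappa+2\}$. Here $\kappa$ is a nonlinear eigenvalue that depends only on $\Lambda=\bar\sigma/\underline\sigma$. The estimate of HKK attains this rate exactly when $\Lambda\ge\Lambda^*\approx2.06$.

On $\mathcal P_0$, HKK prove the rate $(\log n/n)^{1/4}$, which is the rate of Stone (1982) for $1/2$-Hölder regression functions. We show that the minimax rate is $n^{-1/3}\log n$, although the quantile curves are not uniformly smoother than $1/2$-Hölder.

In the simulation model of HKK with $Y\in\mathcal P$, we find the minimax rate for every surrogate error $\beta_n\in(0,1]$. Their importance sampling estimate, with a suitable pilot, is optimal if $\Lambda\ge\Lambda^*$.

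All lower bounds use martingale diffusions and concern the equidistant design.

### 1.2 Discussion of related results

The closest statistical work is HKK, which contains no lower bounds. Their importance sampling scheme builds on Kohler et al. (2018). Surrogate quantiles are studied by Enss et al. (2016). The effect of a vanishing density on quantile rates is classical (see Knight 1998). Work on independent snapshots of a diffusion includes the identification of coefficients (Guan et al. 2024) and minimax rates for velocity fields (arXiv:2612.36014). We know of no earlier minimax result for quantiles on $\mathcal P$ or $\mathcal P_0$.

The exponent $\kappa$ goes back to Barenblatt and Sivashinskii (1969), Kamin, Peletier and Vázquez (1991), and Armstrong and Trokhimtchouk (2010). Its role in small ball probabilities of controlled martingales, including the extremal choice of volatility, is known (Armstrong and Zeitouni 2016). Doubling properties for adjoint solutions are due to Escauriaza (2000). We prove a fixed-time version with exponent $\kappa$, and count the times at which it can be nearly attained.

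The telescoping sum in our estimate is a multilevel idea (Heinrich 1998; Giles, Nagapetyan and Ritter 2015). Reading off a volatility from prescribed marginals is due to Dupire (1994).

### 1.3 Outline

Section 2 treats independent observations, and Section 3 treats the simulation model. Section 4 contains the proofs.

## 2 Estimation from independent observations

We use the following result of Armstrong and Trokhimtchouk (2010, Theorem 1.1, Corollary 3.3, Proposition 3.9, Example 3.12, Remark 3.13 and (3.21)). There is a unique $\kappa$ for which

$$\min\{\underline a\Phi'',\bar a\Phi''\}+x\Phi'+\kappa\Phi=0\tag{2}$$

has a positive solution with Gaussian decay. This solution is even and $C^2$, and $1<\kappa\le\Lambda^2$. Every positive $C^2$ function with Gaussian decay that makes the left side of (2) nonnegative is a multiple of $\Phi$.

Let $F(z)=e^{-z^2/2}\int_0^ze^{u^2/2}du$, let $z^*\approx0.842$ be the first positive zero of $F'''$, and put $\Lambda^*=\sqrt3/z^*$. Lemma 1 shows that $\kappa\ge2$ if and only if $\Lambda\ge\Lambda^*$.

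Our estimate uses a different bandwidth for each spatial scale. Fix a nonincreasing $C^2$ function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Let $0<\epsilon<\beta\le1$; in this section $\beta=1$. Put $r_j=2^j\epsilon$ for $0\le j\le J$, where $J$ is maximal with $r_J\le\beta$. For $y\in\mathbb R$ set

$$\chi_j=\chi((\cdot-y)/r_j),\qquad\phi_j=\chi_j-\chi_{j+1}\quad(j<J),\qquad\phi_J=\chi_J.$$

Write $\hat E_i\phi=\phi(Y^{(i)})$. Given bandwidths $h_j$, define

$$\hat G(t,y)=\sum_{j=0}^J\frac1{N_j}\sum_{i:\,|t_i-t|\le h_j}\hat E_i\phi_j,\qquad N_j=\#\{i:|t_i-t|\le h_j\}.\tag{3}$$

Let $Q$ bound $|q_t|$ on $\mathcal P$, and put $I_t=[-Q-1,Q+1]$. For $t\in\mathcal T=\epsilon^2\mathbb Z\cap[0,1]$, let $\hat q_t$ be the smallest $y\in I_t\cap\epsilon\mathbb Z$ with $\hat G(t,y)\ge\alpha$, or $0$ if there is none. Extend $\hat q$ to $[0,1]$ as a step function.

**Theorem 1.** *The minimax rate on $\mathcal P$ is $(\log\log n/n)^{1/\nu}$, where $\nu=\min\{3\kappa,2\kappa+2\}$. It is attained by (3) if $\kappa<2$ and by (1) if $\kappa\ge2$.*

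**Theorem 2.** *The minimax rate on $\mathcal P_0$ is $n^{-1/3}\log n$. It is attained by (3).*

**Theorem 3.** *Let $\hat q$ be the $\alpha$-quantile of (1).*

*(a) With a suitable bandwidth, $\hat q$ attains the rate $(\log\log n/n)^{1/(2\kappa+2)}$ on $\mathcal P$.*

*(b) There is $c>0$ such that, for all deterministic $h=h_n\to0$ with $nh_n\to\infty$,*
$$\liminf_n\,\sup_{\mathcal P}\mathbf P\big(\|\hat q-q\|\ge c\,n^{-1/(2\kappa+2)}\big)>0.$$
*The same holds on $\mathcal P_0$ with $n^{-1/4}$ in place of $n^{-1/(2\kappa+2)}$.*

**Remark 1.** The volatility can reduce the mass within distance $\epsilon$ of $q_t$ to order $\epsilon^\kappa$, and no further. It can come within a fixed factor of this at only polylogarithmically many $\epsilon^2$-separated times. This is why $\log\log n$ replaces the usual $\log n$.

**Remark 2.** The tuning parameters depend on the constants of the class. Adaptation to these constants and sequential choice of the time points are not treated.

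## 3 Importance sampling in a simulation model

Now let $Y_t=m(t,X_t)$ for $t\in[0,1]$, where $m$ is measurable and unknown and $Y\in\mathcal P$. The statistician knows the density $f(t,\cdot)$ of each $X_t\in\mathbb R^d$ and a surrogate $m_n$ with $\sup|m_n-m|\le\beta$. Both can be used free of charge. Each function $m(t_i,\cdot)$ may be evaluated once. The inputs and the order of the evaluations may be chosen adaptively and at random. The worst case is taken over all such $f$, $m_n$, $m$ and $Y$.

The $\alpha$-quantile $\tilde q_t$ of $m_n(t,X_t)$ satisfies $|\tilde q_t-q_t|\le\beta$. We use it as the pilot in the sampling scheme of HKK. Put

$$p_i=\mathbf P(|m_n(t_i,X_{t_i})-\tilde q_{t_i}|\le9\beta),\qquad w_i=\mathbf P(m_n(t_i,X_{t_i})<\tilde q_{t_i}-9\beta).$$

Draw $Z_i$ independently from $f(t_i,\cdot)$ conditioned on the first of these events, and set

$$\hat E_i\phi=p_i\,\phi(m(t_i,Z_i))+w_i\,\phi(-\infty).\tag{4}$$

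Replacing the indicator in (1) by $\hat E_i1_{(-\infty,y]}$ gives the importance sampling estimate of HKK, with their $K_n=\mathbb R^d$ and $\eta_n=2\beta$. We also use (4) in (3), now with $I_t=[\tilde q_t-2\beta,\tilde q_t+2\beta]$.

**Theorem 4.** *Let $\beta=\beta_n\in(0,1]$ be any sequence and $\lambda_n=\log(1/\beta_n)+\log\log n$. The minimax rate in this model is*
$$\psi_n=\beta_n\min\Big\{1,\Big(\frac{\lambda_n}{n\beta_n^2}\Big)^{1/\nu}\Big\}.$$
*For a suitable constant $C$, it is attained by $\tilde q$ when $n\beta_n^2\le C\lambda_n$. Otherwise it is attained by (3) if $\kappa<2$, and by the importance sampling estimate of HKK if $\kappa\ge2$. The lower bound holds already for uniformly distributed inputs.*

**Remark 3.** In particular, the $n$ evaluations do not improve the worst-case order of the surrogate error once $\beta_n\le\sqrt{\log n/n}$.

## 4 Proofs

Positive constants $c,C$ depend only on the class, $\alpha$, $\chi$ and $\mathcal K$, and may change from line to line. Write

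$$\mu(t,y,r)=\mathbf P(|Y_t-y|\le r),\qquad\mu_t(r)=\mu(t,q_t,r).$$

The exponential martingale inequality gives

$$\mathbf P(|Y_t-Y_s|\ge r\mid\mathcal F_s)\le Ce^{-cr^2/(t-s)}\qquad(s<t).\tag{5}$$

In particular $Q<\infty$. All centres $y$ below lie in a fixed bounded interval containing $[-Q-3,Q+3]$.

### 4.1 Preliminaries

**Lemma 1.** *(a) There is $x_0>0$ with $\Phi''<0$ for $|x|<x_0$ and $\Phi''>0$ for $|x|>x_0$. Moreover, $\Phi''$ is locally Lipschitz, $|\Phi'|\le C(1+|x|)\Phi$ and $|\Phi''|\le C(1+x^2)\Phi$.*

*(b) $\kappa$ is a strictly increasing function of $\Lambda$, and $\kappa=2$ at $\Lambda^*$.*

**Proof.** (a) By (2), every critical point of $\Phi$ is a strict maximum, so $\Phi'<0$ on $(0,\infty)$. The $C^1$ function $\Psi=x\Phi'+\kappa\Phi$ has the sign of $-\Phi''$. At a positive zero of $\Psi$ we have $\Psi'=(\kappa+1)\Phi'<0$, so there is at most one such zero. There is one, because $\Phi$ cannot be concave on $\mathbb R$.

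On $(x_0,\infty)$ the function $\underline a\Phi'+x\Phi$ has derivative $(1-\kappa)\Phi<0$ and tends to $0$. Hence $0<-\Phi'<x\Phi/\underline a$ there. The remaining claims follow from (2).

(b) By scaling, only $\Lambda$ matters. Suppose that increasing $\bar a$ did not increase $\kappa$. The new profile would then make the left side of (2) nonnegative, and positive at $0$. It would thus be a multiple of $\Phi$, which is a contradiction.

For $\Lambda=\Lambda^*$ put $x_0=z^*\bar\sigma=\sqrt3\,\underline\sigma$. Take $F'(x/\bar\sigma)$ on $|x|\le x_0$, continued by a multiple of $|x|e^{-x^2/(2\underline a)}$. Both pieces solve (2) with $\kappa=2$. At $x_0$ both have zero second derivative, so both satisfy $x\Phi'+2\Phi=0$. They therefore join to a positive $C^2$ solution. □

Let $a^*(x)=\bar a$ for $|x|<x_0$ and $a^*(x)=\underline a$ otherwise. Fix $T\in[-1/2,2]$ and a centre $y$. For $s\in[-1,1]$ with $s<T$, put $\tau=T-s$, $\xi=(Y_s-y)/\sqrt\tau$ and

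$$V(s)=\tau^{-\kappa/2}\,\mathbf E\Phi(\xi),\qquad D(s)=\tfrac12\tau^{-\kappa/2-1}\,\mathbf E\{|\sigma_s^2-a^*(\xi)|\,|\Phi''(\xi)|\}.$$

**Lemma 2.** *We have $V\ge c$, and for $s<s'$,*
$$\Big|\log\frac{V(s')}{V(s)}-\int_s^{s'}\frac DV\Big|\le C.$$

**Proof.** Itô's formula and (2) give $V'=D+\tau^{-(\kappa+1)/2}\mathbf E\{b_s\Phi'(\xi)\}$ almost everywhere. Normalize $\Phi$ so that $\Phi(x)\le e^{-1-cx^2}$. Then $|\Phi'|\le C\Phi\log(1/\Phi)$, and Jensen's inequality yields

$$|(\log V)'-D/V|\le C\tau^{-1/2}\log\frac1{\mathbf E\Phi(\xi)}\le C\tau^{-1/2}\big((-\log V)_++|\log\tau|\big).$$

Since $V(-1)\ge c$ and $D\ge0$, Gronwall's lemma gives $-\log V\le C$. The right side therefore has a bounded integral. □

**Lemma 3.** *Let $s,t\in[-1/2,1]$.*

*(a) If $R\ge r>0$, $|s-t|\le R^2$ and $|y-y'|\le R$, then $\mu(s,y',R)\le C(R/r)^\kappa\mu(t,y,r)$. Also $\mu(t,y,1)\ge c$.*

*(b) $\mathbf E\{(1+\xi^2)\Phi(\xi)\}\le C\mu(s,y,\sqrt\tau)\le C\,\mathbf E\Phi(\xi)$.*

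*(c) For $r\le R\le1$, each of $(y-R,y)$ and $(y,y+R)$ has probability at least $c\log(2R/r)\,\mu(t,y,r)$ under the law of $Y_t$.*

*(d) $|q_t-q_s|\le C\sqrt{|t-s|}$ for $s,t\in[0,1]$.*

**Proof.** (a) After doubling $R$ we may take $y'=y$. Let $r\le1$, $T=t+r^2$ and

$$S=\sup\{R^{-\kappa}\mu(s,y,R):R\ge r,\ s\in[-1,1],\ |s-t|\le R^2\}<\infty.$$

Terms with $R\ge1/2$ are at most $C\le CV(t)$. For $R<1/2$ put $u=t-R^2$. By (5), for $K\ge2$,

$$\mu(s,y,R)\le\mu(u,y,KR)+C\sum_{j\ge0}e^{-c4^jK^2}\mu(u,y,2^{j+1}KR).$$

For a large fixed $K$, the second term is at most $R^\kappa S/2$. The first is at most $CR^\kappa V(u)\le CR^\kappa V(t)$ by Lemma 2. Hence $S\le CV(t)$.

The Gaussian decay of $\Phi$ also gives

$$V(t)\le Cr^{-\kappa}\mu(t,y,Kr)+CS\sum_{j\ge0}(2^{j+1}K)^\kappa e^{-c4^jK^2}.$$

For a sufficiently large $K$ this yields $S\le Cr^{-\kappa}\mu(t,y,Kr)$. Replacing $r$ by $r/K$ proves the inequality for $r\le1$. Taking $r=1$ and a large constant $R$ gives $\mu(t,y,1)\ge c$, which also settles the case $r>1$.

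(b) Sum (a) over dyadic shells.

(c) For $0\le j\le\log_2(R/r)$, the disjoint intervals $(y+2^{-j-1}R,\,y+2^{-j}R)$ each have probability at least $c\mu(t,y,2^{-j}R)\ge c\mu(t,y,r)$, by (a). The other side is symmetric.

(d) Let $s<t$, $r=\sqrt{t-s}$ and $y=q_s+Kr$. We may assume $Kr\le1$. By (5) and (a), $|G_t(y)-G_s(y)|\le C\mu(s,y,r)$. By (c), $G_s(y)-\alpha\ge c\log(2K)\,\mu(s,y,r)$. For large $K$ we get $G_t(y)>\alpha$. In the same way $G_t(q_s-Kr)<\alpha$. □

From now on $\delta=\epsilon/\beta\le1/4$ and

$$\ell_t=\frac{\mu_t(\epsilon)}{\delta^\kappa\mu_t(\beta)}\ge c.$$

The next lemma shows that $\ell_t$ is rarely small.

**Lemma 4.** *If $A\ge C(1+\log(1/\beta)+\log\log(1/\delta))$, then $\sum_{t\in\mathcal T}e^{-A\ell_t}\le e^{-cA}$.*

**Proof.** Let $V_t,D_t$ belong to $T=t+\epsilon^2$ and $y=q_t$. Lemmas 2 and 3 give

$$\ell_t\ge c\exp\Big(\int_{t-\beta^2/2}^tD_t/V_t\Big).\tag{6}$$

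*The first step shows that no volatility can be extremal for two times at once.* Let $t<t'$ lie in $\mathcal T$, with $\rho=t'-t\le\beta^2/8$. We claim that

$$\int_{t-2\rho}^{t-\rho}\Big(\frac{D_t}{V_t}+\frac{D_{t'}}{V_{t'}}\Big)\ge2c_0\tag{7}$$

for a constant $c_0>0$.

For $s$ in this range, $\tau=t+\epsilon^2-s$ lies in $[\rho,3\rho]$. Let $U$ be the interval with centre $q_t$ and radius $x_0\sqrt\tau$. Let $U'$ be the interval with centre $q_{t'}$ and radius $x_0\sqrt{\tau+\rho}$. Then $U'\setminus U$ contains an interval of length $c\sqrt\rho$. Let $I$ be its middle third. By Lemma 3(d), $I$ lies within $C\sqrt\rho$ of both centres.

On $\{Y_s\in I\}$, the coefficient $a^*$ equals $\underline a$ in $D_t$ and $\bar a$ in $D_{t'}$, and $|\Phi''|\ge c$ in both. Therefore

$$D_t(s)+D_{t'}(s)\ge c(\bar a-\underline a)\rho^{-\kappa/2-1}\mathbf P(Y_s\in I).$$

By Lemma 3, both $V_t(s)$ and $V_{t'}(s)$ are at most $C\rho^{-\kappa/2}\mathbf P(Y_s\in I)$. This proves (7).

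*The second step is a count.* Put $N=2\log_2(1/\delta)$. Let $\mathcal J(t)$ be the set of integers $3\le j\le N$ for which the integral of $D_t/V_t$ over $\{s:t-s\in[2^{-j-1}\beta^2,2^{2-j}\beta^2]\}$ is at least $c_0$. These ranges overlap at most threefold. So (6) gives $\ell_t\ge c(1+|\mathcal J(t)|)$.

Cover $[0,1]$ by at most $9\beta^{-2}$ intervals of length $\beta^2/8$. In one of them, consider the points $t\in\mathcal T$ with $\mathcal J(t)$ equal to a given set $\mathcal J$. By (7), all their mutual distances lie in the ranges $(2^{-j-1}\beta^2,2^{-j}\beta^2]$, $j\in\mathcal J$. Bisecting the convex hull of such a set removes the largest of these ranges. By induction there are at most $2^{|\mathcal J|}$ such points. Hence

$$\sum_{t\in\mathcal T}e^{-A\ell_t}\le9\beta^{-2}\sum_{k\ge0}(2N)^ke^{-cA(1+k)},$$

and the assertion follows. □

### 4.2 Proof of the upper bounds in Theorems 1, 3(a) and 4

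Independent observations are included by taking $\beta=1$, $p_i=1$ and $w_i=0$.

In the simulation model, an input outside the sampling region satisfies $|m(t_i,x)-q_{t_i}|>7\beta$, on the side indicated by the surrogate. Suppose that $\phi$ is constant to the left of $q_{t_i}-7\beta$ and zero to the right of $q_{t_i}+7\beta$. Then

$$\mathbf E\hat E_i\phi=\mathbf E\phi(Y_{t_i}),\qquad\operatorname{Var}\hat E_i\phi\le\min\{p_i\mathbf E\phi(Y_{t_i})^2,\ p_i^2\|\phi\|_\infty^2\}.\tag{8}$$

In both models, Lemma 3 gives $p_i\le C\mu_t(\beta)$ whenever $|t_i-t|\le\beta^2$.

Let $\nu'=3\kappa$ for the estimate (3) and $\nu'=2\kappa+2$ for the local average. Choose $\epsilon$ so that

$$A:=n\beta^2\delta^{\nu'}=C_*\lambda_n$$

for a large constant $C_*$. If $\delta$ exceeds a small constant $\delta_0$, the error of $\tilde q$ is at most $\beta\le\epsilon/\delta_0$ and we are done. With independent observations this case does not occur for large $n$.

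So let $\delta\le\delta_0$. By Lemma 3(d), (8) applies to all functions used below. Since $\delta\ge1/n$, Lemma 4 applies to $cA$ once $C_*$ is large. It thus suffices to show that the error near $t\in\mathcal T$ exceeds $C\epsilon$ with probability at most $Ce^{-cA\ell_t}$.

*In the first step we treat the local average,* with $h=\epsilon^2$. For $t'\in[t,t+\epsilon^2]$, only $O(nh)$ indices with $|t_i-t|\le C\epsilon^2$ receive weight. For these, $|q_{t_i}-q_t|\le C_1\epsilon$. Put $y_\pm=q_t\pm(C_1+1)\epsilon$. Lemma 3 gives

$$\pm(G_{t_i}(y_\pm)-\alpha)\ge c\mu_t(\epsilon).$$

The centred summands are bounded by $C\mu_t(\beta)$, and the denominator in (1) is at least $cnh$. The kernel weights have bounded variation in $i$. By summation by parts, the stochastic error at $y_\pm$ is at most $C/(nh)$ times the largest absolute partial sum of the centred summands, uniformly in $t'$.

By Hoeffding's maximal inequality, all these estimates lie in $[y_-,y_+]$, except with probability

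$$4\exp\big(-cnh\,\mu_t(\epsilon)^2/\mu_t(\beta)^2\big)=4e^{-cA\ell_t^2}.$$

Since $\ell_t\ge c$, this is the required bound.

*In the second step we treat (3),* with $h_j=\eta\beta\delta^\kappa r_j$ and a small constant $\eta$. Then $h_j\le r_j^2$ and $nh_j\ge\eta A\ge1$, so $N_j\ge nh_j/2$.

Fix $y\in I_t$ with $|y-q_t|\ge2\epsilon$. Put $\mu=\mu(t,y,\epsilon)$ and $\Delta=|\mathbf E\chi_0(Y_t)-\alpha|$. The difference $\mathbf E\chi_0(Y_t)-\alpha$ has the sign of $y-q_t$. Applying Lemma 3(a) to intervals of length $\epsilon$ between $q_t$ and $y$ gives

$$\Delta\ge c\mu,\qquad\Delta\ge c\,\delta^\kappa\mu_t(\beta)\big(\ell_t+|y-q_t|/\epsilon\big).\tag{9}$$

By Itô's formula and Lemma 3(a), the bias of level $j$ as an estimate of $\mathbf E\phi_j(Y_t)$ is at most

$$Ch_jr_j^{-2}\sup_{|s-t|\le h_j}\mu(s,y,2r_j)\le C\eta\,(r_j/\beta)^{\kappa-1}\mu.$$

Since $\kappa>1$, the total bias is at most $\Delta/2$ for small $\eta$. We now fix $\eta$.

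Use the first variance bound in (8) for $j<J$ and the second for $j=J$. The variance of level $j$ is then at most

$$\frac{C\mu_t(\beta)(r_j/\epsilon)^\kappa\mu}{nh_j}\le C\,\Gamma\mu\,(r_j/\beta)^{\kappa-1},\qquad\text{where }\Gamma=\frac{\delta^\kappa\mu_t(\beta)}A.$$

Adding standard deviations gives $\operatorname{Var}\hat G(t,y)\le C\Gamma\Delta$. The centred contribution of one observation is at most $C\mu_t(\beta)/(nh_0)\le C\Gamma$, because $\kappa+1\le2\kappa$.

By Bernstein's inequality and (9), $\hat G(t,y)-\alpha$ fails to have the sign of $y-q_t$ with probability at most

$$2e^{-c\Delta/\Gamma}\le2\exp\big(-cA(\ell_t+|y-q_t|/\epsilon)\big).$$

The sum over the grid points $y$ is at most $Ce^{-cA\ell_t}$. If all signs are correct, then $|\hat q_t-q_t|\le3\epsilon$. Lemma 3(d) extends the bound from $\mathcal T$ to $[0,1]$. □

### 4.3 Proof of the lower bounds in Theorems 1 and 4

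We need two auxiliary lemmas.

**Lemma 5.** *Let $dY^0_u=\sqrt{a^0(u,Y^0_u)}\,dW_u$ with $Y^0_{-1}=0$ belong to $\mathcal P$ and have positive densities $g^0(u,\cdot)$. Let $H(u,x)$ be a finite sum of products of a Lipschitz function of $u$ and a smooth function of $x$, with compact support in $(0,1)\times\mathbb R$. Suppose that*
$$g^1=g^0+H_{xx}>0,\qquad a^1=\frac{a^0g^0+2H_u}{g^1}\in[\underline a,\bar a].$$
*Then some martingale diffusion in $\mathcal P$ has the distribution functions $G^0_u+H_x(u,\cdot)$.*

**Proof.** The probability densities $g^1$ form a weakly continuous solution of $\partial_ug^1=\frac12\partial_{xx}(a^1g^1)$. For bounded measurable coefficients, every such solution is the family of marginals of a solution of the corresponding martingale problem (Figalli 2008, Theorem 2.6). □

**Lemma 6.** *Let $P_1,\dots,P_M$ be laws of the data whose quantile curves have mutual distances greater than $2\rho$. Suppose that, whatever the past, the $\chi^2$-divergence of $P_k$ from a law $P_0$ in the observation at $t_i$ is at most $v_{ik}$. If $\sum_iv_{ik}\le\frac12\log M$ for all $k$, then every estimate has $P_k(\|\hat q-q\|\le\rho)\le M^{-1/4}$ for some $k$.*

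**Proof.** Successive conditioning gives $\mathbf E_0(dP_k/dP_0)^2\le\prod_i(1+v_{ik})\le\sqrt M$. The success events $S_k$ are disjoint. By the Cauchy–Schwarz inequality, $\sum_kP_k(S_k)\le M^{1/4}\sum_kP_0(S_k)^{1/2}\le M^{3/4}$. □

Fix $\theta(z)=\min\{1,(2-|z|)_+\}$. Fix also a smooth $\zeta$ supported in $(-1/2,1/2)$ with $\zeta(z)=z$ for $|z|\le1/4$.

Let $\epsilon=c_*\psi_n$ with $c_*$ small, taking $\beta=1$ for Theorem 1. Then $\delta\le c_*$. Put

$$h=\beta^2\delta^{\min\{\kappa,2\}},\qquad\varsigma=1/\log(1/\delta).$$

The constants below do not depend on $c_*$.

*In the first step we remove mass from the neighbourhood of the quantile.* Choose a smooth function $\mathfrak a$ with values in $[\underline a+\varsigma,\bar a]$ that equals $\bar a$ for $|z|\le x_0-\varsigma$ and $\underline a+\varsigma$ for $|z|\ge x_0$. By Lemma 1,

$$|\mathfrak a-a^*|\,|\Phi''|\le C\varsigma(1+z^2)\Phi.$$

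A *focusing interval* $[s,t]\subset[0,1]$ has length between $4h$ and $\beta^2$. On it the diffusion coefficient is

$$a^0(u,x)=\begin{cases}a_1,&u\in[t-3h,t-h],\\ \mathfrak a\big((x-y)/\sqrt{t+\epsilon^2-u}\big),&\text{otherwise.}\end{cases}$$

Outside the focusing intervals we put $a^0=a_1$. The resulting martingale $Y^0$ has continuous positive densities $g^0$.

The centres $y$ are chosen in chronological order. For a given centre, $\mathbf P(Y^0_t\le y)=\int g^0(s,x+y)\pi(x)\,dx$, where the bounded function $\pi$ does not depend on $y$. This expression is continuous in $y$, and by (5) it tends to $0$ and $1$ at $\mp\infty$. We can therefore choose $y$ so that $y=q_t$.

Apply Lemma 2 with this $y$ and $T=t+\epsilon^2$. By Lemma 3(b), $D/V\le C/\tau$ on $[t-3h,t-h]$, and $D/V\le C\varsigma/\tau$ on the rest of $[s,t]$. Thus $\int_s^tD/V\le C$. With $R=\sqrt{t-s}$, Lemmas 2 and 3 give

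$$\mu_t(\epsilon)\le C(\epsilon/R)^\kappa\mu_t(R).\tag{10}$$

*In the second step we produce many such times.* Take $\lfloor\beta^{-2}\rfloor$ consecutive blocks of length $\beta^2$ in $[0,1]$. In a block with midpoint $t^*$, use the following focusing intervals:

- the first half of the block;
- the intervals $[t^*+R_j^2,\ t^*+2R_j^2]$, where $R_j=2^{-j}\beta$, $j\ge2$ and $R_j^2\ge4h$.

Call the points $t=t^*+2R_j^2$ *sites*. Using (10), then Lemma 3, then (10) for the first half of the block, we obtain at every site

$$\mu_t(\epsilon)\le C(\epsilon/R_j)^\kappa\mu_t(R_j)\le C\mu_{t^*}(\epsilon)\le C\delta^\kappa\mu_t(\beta).\tag{11}$$

The windows $[t-2h,t+2h]$ around the sites are disjoint, and $a^0=a_1$ during $(t,t+2h]$.

There are $M\ge c\beta^{-2}\log(1/\delta)$ sites. If $\beta>n^{-1/4}$, then $\log(1/\delta)\ge c\log n$. If $\beta\le n^{-1/4}$, then $\log(1/\beta)$ dominates $\log\log n$. In both cases $\log M\ge\lambda_n/2$ for large $n$.

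*In the third step we bound the density from below.* Let $t$ be a site and $q=q_t$. Let $|u-t|\le2h$, $|x-q|\le\beta/2$ and $r=|x-q|+\sqrt h$. We claim that

$$g^0(u,x)\ge c\,\mu_t(\beta)\,\beta^{-\kappa}r^{\kappa-1}\qquad\text{if }|u-t|\ge h\text{ or }|x-q|\ge\beta/4.\tag{12}$$

We first show that $a^0$ depends only on time in the box $[u-c_1r^2,u]\times[x-c_1r,x+c_1r]$, for a small constant $c_1$.

At a time $u'\le t+2h$, a dependence on space requires $u'$ to lie in a focusing interval ending at some $t'\le t$. It is then confined to distance $x_0\sqrt{t'+\epsilon^2-u'}$ from $q_{t'}$. By Lemma 3(d), it is confined to distance $C\sqrt{t-u'+h}$ from $q$. This region misses the box if $|x-q|\ge K\sqrt h$, with $K$ large and $c_1$ small. For small $\delta$ this covers the case $|x-q|\ge\beta/4$.

In the remaining case $|x-q|<K\sqrt h$ and $|u-t|\ge h$. Then $a^0=a_1$ during $(u-h,u)$, and we take $c_1\le(K+1)^{-2}$.

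Inside the box, $Y^0$ is a Brownian motion with a deterministic clock. The transition density of this motion, killed on leaving the box, gives

$$g^0(u,x)\ge cr^{-1}\mu(u-c_1r^2,x,c_1r/2).$$

Lemma 3(a) now yields (12).

*In the fourth step we shift the quantile at one site.* For a small constant $\eta$, put

$$H(u,x)=\eta\,\delta^\kappa\mu_t(\beta)\,\beta\;\theta\Big(\frac{u-t}h\Big)\,\zeta\Big(\frac{x-q}\beta\Big).$$

The function $H_{xx}$ vanishes unless $\beta/4\le|x-q|\le\beta/2$. So (12) gives

$$|H_{xx}|\le C\eta\,\delta^\kappa g^0.\tag{13}$$

The function $H_u$ vanishes unless $h\le|u-t|\le2h$, and $|H_u|\le C\eta\delta^\kappa\mu_t(\beta)r/h$. Moreover $\delta^\kappa\beta^2/h\le(r/\beta)^{\kappa-2}$. For $\kappa\le2$ this follows from $r\le\beta$, and for $\kappa>2$ from $r\ge\epsilon$. Hence (12) gives $|H_u|\le C\eta g^0$.

We can now check the condition of Lemma 5.

- Where $H_u\ne0$, we have $a^0=a_1$ and $|a^1-a_1|\le C\eta$.
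- Where $H_u=0$ and $H_{xx}\neq0$, we have $a^0\in\{\underline a+\varsigma,a_1\}$ and $|a^1-a^0|\le C\eta\delta^\kappa\le C\eta\varsigma$.
- Elsewhere $a^1=a^0$.

For small $\eta$, Lemma 5 therefore gives a martingale $Y^k\in\mathcal P$ for the $k$-th site.

At time $t$, its cdf exceeds that of $Y^0$ by $\eta\delta^\kappa\mu_t(\beta)$ on $|x-q|\le\beta/4$. By Lemma 3(c) and (11),

$$\mu_t(c_2\epsilon)\le\frac{C\delta^\kappa\mu_t(\beta)}{\log(2/c_2)}\le\eta\,\delta^\kappa\mu_t(\beta)$$

for a small constant $c_2$. Thus $q^k_t\le q-c_2\epsilon$. At the other sites the quantile is unchanged. The $M$ curves therefore have mutual distances at least $c_2\epsilon$.

*In the fifth step we bound the information.* For independent observations, (13) gives $v_{ik}\le C\delta^{2\kappa}$ for the at most $4nh+1$ design points in the $k$-th window. For the other design points, $v_{ik}=0$.

For the simulation model we take $d=1$; further coordinates can be ignored. Let $Q^k_u$ be the quantile function of $Y^k_u$, and put $m_n(u,\cdot)=Q^0_u$. Let $u$ be a design point in the window of a site with quantile $q$, and put

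$$J_u=\big(G^0_u(q-\beta/2),\ G^0_u(q+\beta/2)\big].$$

Replacing $G^0$ by any $G^k$ leaves this interval unchanged. Let $\pi_u$ be an independent uniformly random cyclic shift of $J_u$, extended by the identity. For all other $u$, let $\pi_u$ be the identity. Under hypothesis $k\ge0$ set

$$m(u,x)=Q^k_u(\pi_u(x)),\qquad X_u=\pi_u^{-1}(G^k_u(Y^k_u)).$$

For every realization of the shifts, $X_u$ is uniform on $(0,1)$, $m(u,X_u)=Y^k_u$ and $|m-m_n|\le\beta$. The quantile curve does not depend on the shifts, so we may average over them.

An evaluation outside $J_u$ returns the known value of $m_n$. An evaluation inside $J_u$ returns a draw from the law of $Y^k_u$ conditioned on $[q-\beta/2,q+\beta/2]$. This draw is independent of the past, because each time point is used once. By (13), we again have $v_{ik}\le C\delta^{2\kappa}$ in the $k$-th window and $v_{ik}=0$ elsewhere.

In both models,

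$$\sum_iv_{ik}\le C+Cn\beta^2\delta^\nu\le C+Cc_*^\nu\lambda_n\le\tfrac12\log M$$

for small $c_*$ and large $n$. Since $M\to\infty$, Lemma 6 completes the proof. □

### 4.4 Proof of Theorem 2

*In the first step we prove the upper bound.* Put $h=n^{-1/3}$, $h_j=hr_j$ and $\epsilon=C_*h\log n$. Since the densities are bounded, Itô's formula bounds the bias of each level of (3) by $Ch$. The total bias is at most $Ch\log n$. For $|y-q_t|\ge2\epsilon$ we have $|\mathbf E\chi_0(Y_t)-\alpha|\ge\underline g\epsilon$, which is more than twice the bias if $C_*$ is large.

Level $J$ has variance at most $Ch^2$. To the other levels, an observation $Y^{(i)}=x$ contributes in total at most

$$\frac{Ch^2\,1\{|t_i-t|\le h\}}{\max\{|x-y|,\ \epsilon,\ |t_i-t|/h\}}.$$

Squaring, integrating against a bounded density and summing over $i$ gives $\operatorname{Var}\hat G(t,y)\le Ch^2\log n$. Each contribution is at most $Ch^2/\epsilon$. By Bernstein's inequality, a wrong sign has probability at most $2\exp(-cC_*^2\log n)$. A union bound over the $O(n)$ grid points $(t,y)$ finishes this step.

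*In the second step we prove the lower bound.* Let $Y^0$ be the reference process. Take the $M\asymp n^{1/3}$ sites $t\in4h\mathbb Z\cap[1/4,3/4]$. Let $R_j=2^{-j}$ for $1\le j\le N=\lfloor\frac14\log_2n\rfloor$. For a site $t$ with quantile $q$, put

$$H(u,x)=\eta h\sum_{j=1}^NR_j\,\theta\Big(\frac{u-t}{hR_j}\Big)\,\zeta\Big(\frac{x-q}{R_j}\Big).$$

The terms of $H_u$ have essentially disjoint supports in time, and those of $H_{xx}$ have essentially disjoint supports in space. Hence $|H_u|\le C\eta$ and $|H_{xx}|\le Ch/R_N\to0$. For small $\eta$ and large $n$, Lemma 5 gives a process in $\mathcal P_0$.

We have $H_x(t,x)=\eta hN$ for $|x-q|\le R_N/4$, and $hN=o(R_N)$. So the quantile at $t$ moves by at least $c\eta h\log n$. Finally,

$$\sum_iv_{ik}\le C\sum_{j=1}^NnhR_j\cdot\frac{\eta^2h^2}{R_j}=C\eta^2N\le\tfrac12\log M$$

for small $\eta$. Lemma 6 applies. □

### 4.5 Proof of Theorem 3(b)

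Put $k=\kappa$ for $\mathcal P$ and $k=1$ for $\mathcal P_0$. Let $\epsilon=n^{-1/(2k+2)}$ and $t=1/2$. The large constant $K$ is fixed below.

*Suppose first that $h\le K\epsilon^2$.* Take a process with $\mu_t(\epsilon)\le C\epsilon^k$. For $\mathcal P$ it comes from (10) with the focusing interval $[0,1/2]$. For $\mathcal P_0$ we use the reference process.

Let $y=q_t+\epsilon$. By Lemma 3, $|G_{t_i}(y)-\alpha|\le C_K\epsilon^k$ for all $i$ that receive weight. The standard deviation of $\hat G^{\rm LA}_t(y)$ is at least $c(nh)^{-1/2}\ge c\epsilon^k/\sqrt K$. By the central limit theorem, $\mathbf P(\hat G^{\rm LA}_t(y)<\alpha)$ stays bounded away from zero. On this event $\hat q_t>q_t+\epsilon$.

*Suppose now that $h>K\epsilon^2$.* Let $q$ be the quantile of the reference process at $t$, and let $r^2=\gamma h$ with a small constant $\gamma$. Perturb the reference process by

$$H(u,x)=\eta r^2\,\theta\big((u-t)/r^2\big)\,\zeta\big((x-q)/r\big).$$

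Since $|H_u|+|H_{xx}|\le C\eta$, a small fixed $\eta$ gives a process in $\mathcal P_0$. Its quantile at $t$ is at most $q-2c_3r$, where $c_3$ does not depend on $\gamma$. This also shows that the quantile curves in $\mathcal P_0$ are not uniformly smoother than $1/2$-Hölder.

The perturbed design points carry a fraction at most $C(\gamma+1/(nh))$ of the kernel weight. Thus, at $y=q-c_3r$,

$$\mathbf E\hat G^{\rm LA}_t(y)\le\alpha-cr+Ch+Cr\big(\gamma+1/(nh)\big)\le\alpha-cr/2$$

for small $\gamma$ and large $n$. Chebyshev's inequality gives

$$\mathbf P(\hat G^{\rm LA}_t(y)\ge\alpha)\le\frac C{\gamma nh^2}\le\frac C{\gamma K^2}\le\frac12$$

for large $K$. So with probability at least $1/2$, the error at $t$ is at least $c_3r\ge c\epsilon$. □
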